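# A Worst-Case $1/\sqrt T$ Barrier for Shared Discounting in Alternating CFR, Even in Hindsight

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic Discounted CFR (DDCFR) learns how to weight the iterations of counterfactual regret minimization (CFR). We ask how much the best conceivable weighting policy could gain. The policy may know the game, use arbitrarily small or large discount factors, and choose its averaging weights after the run. The factors must be shared by all information sets of both players. The factor on positive regrets must be positive and at least the factor on negative regrets. For every horizon $T$ and every $6\le n\le T$, we construct one zero-sum game on which every such policy has exploitability $\Omega(\sqrt{n/T})$ under alternating updates. The game has payoffs in $[-1,1]$, at most two hidden moves per player, at most $n$ actions per move, and $O(nT)$ information sets. Undiscounted CFR matches this bound on all games with these payoff, move and action limits. A second game, with $O(T^4)$ information sets, gives an $\Omega(1/\sqrt T)$ bound for alternating predictive variants whose shared factors have a prescribed upper limit.

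## 1 Introduction

Large two-player zero-sum games with imperfect information are usually solved by CFR (Zinkevich et al., 2007), whose average strategy approaches equilibrium at rate $O(1/\sqrt T)$. Practical solvers update the players in turn and discount early iterations (Tammelin, 2014; Brown & Sandholm, 2019).

Recent work lets the discounts vary. Greedy Weights (Zhang et al., 2022) computes each weight from the current regrets. DDCFR (Xu et al., 2024a) treats the discounts as the actions of a Markov decision process and trains a policy that observes time and exploitability. Hyperparameter Schedules (Zhang et al., 2026) vary them by a preset rule. The stated guarantees for all three remain of order $1/\sqrt T$.

It is natural to hope that more training, richer features or a wider action space would improve this rate. Zhang et al. (2022) ask whether looking ahead or reweighting past iterates can help. Xu et al. (2024a, Appendix G) suggest a possible obstacle: they suspect that the weights of Greedy Weights become unsuitable when there are many information sets.

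We prove a worst-case form of this suspicion, and it applies to DDCFR as well. An adversarial loss sequence would not suffice for this purpose. The losses must come from self-play, and the game must be fixed *before* the weights are chosen. Unbounded weights add a further difficulty, since the policy can nearly freeze the dynamics, restart them, or concentrate on one favorable iteration.

The paper has three contributions. (i) We construct a single two-move game with $O(nT)$ information sets on which every weighted average of the iterates is $\Omega(\sqrt{n/T})$-exploitable, for $6\le n\le T$. This holds for all shared factors that keep positive regrets positive and discount negative regrets at least as strongly. (ii) We show that this is the exact minimax order on two-move games, and that it is attained without discounting. (iii) We prove an $\Omega(1/\sqrt T)$ bound for predictive variants, including the DPCFR+ algorithm of Xu et al. (2024a), when the factors are bounded above. These results concern alternating updates, and the hard games grow with $T$.

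## 2 Preliminary

### 2.1 Notations

All games are finite, two-player and zero-sum, with perfect recall and payoffs in $[-1,1]$. We write $\sigma_i(I,a)$ for the probability of action $a$ at information set $I$, and $\pi_i^\sigma(I)$ for player $i$'s own probability of reaching $I$. We set $x_+=\max(x,0)$ and $x_-=\max(-x,0)$, coordinatewise.

In an **$\ell$-move game**, chance first draws an outcome. Each player then makes at most $\ell$ decisions. The decisions a player faces, and what the player knows at them, depend only on the outcome and on that player's earlier actions. The class $\mathcal G(\ell,n)$ consists of the $\ell$-move games with at most $n$ actions per decision. The number of information sets is unrestricted.

### 2.2 Best Response and Exploitability

Let $v^*$ be the value of the game for player 1. The **exploitability** of $\sigma_2$ is $e_2(\sigma_2)=\max_{\sigma_1}u_1(\sigma_1,\sigma_2)-v^*$, and $e_1$ is defined symmetrically. A profile has exploitability $e=(e_1+e_2)/2\ge e_2/2$.

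### 2.3 Counterfactual Regret Minimization

The **counterfactual value** $v(I,a)$ is the acting player's expected payoff after playing $a$ at $I$, weighted by the probability that chance and the opponent lead to $I$. The **instantaneous regret** is
$$r^t(I,a)=v^t(I,a)-\sum_{a'}\sigma^t(I,a')v^t(I,a').$$
The profile $\sigma^1$ is uniform. Under **simultaneous updates**, iteration $t$ evaluates both players at $(\sigma_1^t,\sigma_2^t)$. Under **alternating updates**, player 1 is evaluated at $(\sigma_1^t,\sigma_2^t)$ and updated. Player 2 is then evaluated at $(\sigma_1^{t+1},\sigma_2^t)$ and updated.

### 2.4 Discounting Schemes

A **shared scheme** is a sequence of factors $d_t^+>0$ and $d_t^-\ge0$, used at every information set of both players. Starting from $R^0=0$,
$$R^t=d_t^+R^{t-1}_+-d_t^-R^{t-1}_-+r^t,\qquad \sigma^{t+1}(I)\propto R^t(I,\cdot)_+ . \tag{1}$$
The strategy is uniform when the vector being normalized is zero. The scheme is **ordered** if $d_t^-\le d_t^+$ for all $t$. Factors above one are allowed.

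A **predictive scheme** also has shared numbers $p_t,\nu_t\ge0$, and plays
$$\sigma^{t+1}(I)\propto\big(R^t_+-\nu_tR^t_-+p_tr^t\big)(I,\cdot)_+ . \tag{2}$$
Taking $p_t=0$ recovers (1).

A **weighted average** is a strategy
$$\bar\sigma_i(I,a)\propto\sum_{t=1}^{T+1}w_t\,\pi_i^{\sigma^t}(I)\,\sigma_i^t(I,a),\qquad w_t\ge0,\quad \sum_tw_t=1.$$
The weights need not be monotone, and the two players may use different weights.

## 3 The Limit of Dynamic Discounting

### 3.1 The Hindsight Framework

Let $V_T(G)$ be the infimum of $e(\bar\sigma)$ over all ordered shared schemes and all weighted averages, after $T$ alternating iterations on $G$.

Every run of a discounting policy produces one sequence of factors and weights. Hence $V_T(G)$ is a lower bound for every policy with these actions, regardless of its features, memory, randomness or training. The policy may even be trained on $G$ itself.

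### 3.2 Theoretical Analysis

**Theorem 1.** *For all $T\ge1$ and $n\ge6$, there is a game $G\in\mathcal G(2,n)$ with $O(nT)$ information sets such that*
$$V_T(G)\ \ge\ 10^{-6}\sqrt{\min(n,T)/T}.$$
*Under simultaneous updates, the same bound holds for all ordered shared schemes and weighted averages on a symmetric matrix game with at most $n$ actions per player.*

The proof is in Appendix B. A standard argument, given in Appendix D, supplies the matching upper bound.

**Proposition 1.** *On every game in $\mathcal G(\ell,n)$, alternating CFR with $d_t^\pm=1$ and the uniform average of $\sigma^1,\dots,\sigma^T$ has exploitability at most $2\ell\sqrt{n/T}+1/T$.*

**Corollary 1.** *For $6\le n\le T$,*
$$\sup_{G\in\mathcal G(2,n)}V_T(G)=\Theta\big(\sqrt{n/T}\big).$$

In the worst case over this class, the best ordered scheme in hindsight therefore improves on undiscounted CFR by at most an absolute constant.

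### 3.3 Ideas of the Construction

**A slightly better action that cannot be learned.** Add to rock-paper-scissors a safe action that wins $\lambda$ against every other action. Under simultaneous updates, no ordered scheme can stop the cycling among the other actions. If iteration $t$ has effective weight $\omega_t$, their regrets grow at least like $(\sum\omega_t^2)^{1/2}$, up to lower-order effects that we control. The safe action collects at most $\lambda\sum\omega_t$. By Cauchy–Schwarz, it stays rare whenever $\lambda\sqrt T$ is small. This holds at every iteration, so no averaging rule helps.

**An exact simulation under alternation.** Alternation can damp such cycles, so we add a relay that undoes it. An information set with no previous regret responds to its first signal in a way that does not depend on the discounts. We use this fact to build a clock and to copy player 2's strategy once per iteration. The copy makes player 2 follow the simultaneous dynamics exactly, under every scheme.

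**An exploit that is never used.** The relay has small payoffs, so the large payoffs must not disturb it. We put them behind an entry decision of player 1. The strategy that player 1 learns behind this gate always equals player 2's strategy, so entering loses a small fee. Player 1 stays out, although entering with the safe action would exploit every average of player 2's iterates.

## 4 Implications

### 4.1 Comparison to Discounting CFR Variants

The following algorithms use ordered shared schemes. The factors at $t=1$ multiply zero and are irrelevant.

| Algorithm | $d_t^+$ | $d_t^-$ |
|---|---|---|
| CFR | $1$ | $1$ |
| CFR+ | $1$ | $0$ |
| DCFR, DDCFR, HS-DCFR, with $\beta_t\le\alpha_t$ | $\frac{(t-1)^{\alpha_t}}{(t-1)^{\alpha_t}+1}$ | $\frac{(t-1)^{\beta_t}}{(t-1)^{\beta_t}+1}$ |
| Greedy Weights, with common weights $\omega_t\in(0,\infty)$ | $\omega_{t-1}/\omega_t$ | $\omega_{t-1}/\omega_t$ |

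DDCFR's reward is $\log E_1-\log E_T$, where $E_t\le1$ is the exploitability of the average at iteration $t$. On the game of Theorem 1 with $n\le T$, the *optimal* policy earns at most $\frac12\log(T/n)+O(1)$. This remains true if the ranges of $\alpha_t,\beta_t,\gamma_t$ are enlarged to all real values with $\beta_t\le\alpha_t$.

### 4.2 Combination with Prediction

Xu et al. (2024a) also apply dynamic discounting to predictive CFR+ (Farina et al., 2021). The barrier persists when the factors are bounded above, and they then need not be ordered.

**Theorem 2.** *For all $T\ge1$ and $D\ge1$, there is a game in $\mathcal G(3,7)$ with $O(T^4)$ information sets and the following property. For every predictive scheme with $d_t^+\in(0,D]$, $d_t^-\in[0,D]$ and arbitrary $p_t,\nu_t\ge0$, every weighted average after $T$ alternating iterations has exploitability at least $10^{-3}/\sqrt T$.*

The proof is in Appendix C. Taking $D=1$ covers PCFR+, DPCFR+, HS-PCFR+, PDCFR+ (Xu et al., 2024b), and the half-prediction rule of Nguyen et al. (2026).

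### 4.3 Scope of the Results

The barrier is specific to these algorithms. On $\mathcal G(\ell,n)$, Mirror Prox (Nemirovski, 2004) converges at rate $O(\ell\log n/T)$. To see this, use the negative entropy of a player's action sequence, averaged over chance outcomes. It has range at most $\ell\log n$ and is 1-strongly convex in the norm $(\mathbb E\|\cdot\|_1^2)^{1/2}$. In this norm the bilinear payoff has norm at most one.

Our bounds do not exclude faster asymptotic convergence on a fixed game. For alternating updates, they match the size-free bound of Proposition 1, rather than bounds proportional to the number of information sets. They do not cover factors that differ between players or information sets. The constants are not optimized, and we make no claim about benchmark games.

## 5 Conclusion

On two-move games whose size grows with the horizon, ordered shared discounting cannot improve the worst-case order of alternating CFR, even with unbounded factors chosen in hindsight. On three-move games, prediction with bounded factors does not beat $1/\sqrt T$ either. It remains open whether the alternating bound of Theorem 1 can be attained with a constant number of information sets, and whether Theorem 2 holds without the limit $D$.

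## A Description of the Games

**The core matrix.** Fix an integer $1\le k\le T$ and put $\lambda=\sqrt{k/T}/3000$. There is one safe action $*$. The other actions form three classes $j\in\mathbb Z_3$ of sizes $m_jk$, where $(m_0,m_1,m_2)=(2,1,1)$.

The matrix $A$ is skew-symmetric. We set $A(a,b)=1$ when $a$ is in class $j+1$ and $b$ is in class $j$. Within a class, $A(a,b)=0$. Finally, $A(*,b)=\lambda$ for $b\ne*$.

**The relay game.** Its ingredients are:

- a decision tree $\mathcal T$ of player 2, with leaf set $B$;
- a matrix $U\in[-1,1]^{C\times B}$, for a finite set $C$;
- matrices $F_1,\dots,F_T\in\mathbb R^{B\times B}$;
- a number $\varepsilon\in(0,1]$.

Let $\bot$ be an extra symbol. For $a,b\in B$, define
$$\rho(a,b)=\mathbf 1[a=b],\quad \rho(\bot,b)=-1,\qquad f_t(a,b)=F_t(b,a),\quad f_t(\bot,b)=-\sum_{a\in B}F_t(b,a).$$
For each $b$, both $\rho(\cdot,b)$ and $f_t(\cdot,b)$ have mean zero under the uniform distribution on $B\cup\{\bot\}$. Put $H=\max(1,\max_{t,a,b}|f_t(a,b)|)$ and $L_h=3H(2T+1-h)$.

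Chance selects the *main branch* with probability $1/2$, and each *relay branch* $h\in\{1,\dots,2T\}$ with probability $1/(4T)$. Neither player observes the other's moves. Player 2 first traverses $\mathcal T$, knowing nothing about the branch, and reaches a leaf $b$.

In the main branch, player 1 chooses at the **gate** whether to leave or enter. Leaving pays $0$. After entering, player 1 chooses $c\in C$ at the **picker** and receives $U(c,b)$.

In relay branch $h$, player 1 is told $t=\lceil h/2\rceil$ and chooses $a\in B\cup\{\bot\}$ at **reader** $t$. Player 1 then chooses a **bit** $\chi\in\{\pm1\}$ at information set $(t,a)$. Player 2, after reaching $b$, is told $\lfloor h/2\rfloor$ and chooses a bit $\psi\in\{\pm1\}$ at information set $(\lfloor h/2\rfloor,b)$. When $h=1$, the value $\psi=1$ is forced. The *index* of a reader or bit is the number that its owner was told.

Player 1 receives $\varepsilon/(9HT)$ times
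$$\begin{cases}\psi\,\big[\rho(a,b)+\chi\,(L_h-\rho(a,b)-f_t(a,b))\big],&h=2t-1,\\[2pt] \chi\psi\,\big[f_t(a,b)-L_h\big],&h=2t.\end{cases}$$
Relay payoffs lie in $[-\varepsilon,\varepsilon]$. The game has perfect recall, and the relay adds $O(|B|T)$ information sets.

## B Proof of Theorem 1

*Proof.* Let $k=\min(\lfloor(n-2)/4\rfloor,T)$, so that $k\ge\min(n,T)/9$. Let $A$ be the core matrix and $B$ its set of $4k+1$ actions.

Build the relay game in which $\mathcal T$ is one information set with actions $B$, and
$$C=B,\qquad U(c,b)=\tfrac12\big(A(c,b)-\lambda/2\big),\qquad F_t=A,\qquad\varepsilon=\lambda/40 .$$
Readers have $4k+2\le n$ actions. The game therefore belongs to $\mathcal G(2,n)$, has $O(nT)$ information sets, and does not depend on the scheme.

Fix an ordered shared scheme. Let $y^t$ be the strategies of a reference learner that follows (1) and receives the value vector $Ay^t$ on iteration $t$. We show by induction that both the picker and $\mathcal T$ play $y^t$ at the start of iteration $t$. All three start uniform. Suppose the claim holds through iteration $t$.

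- The picker receives $\frac14Ay^t$ plus a constant vector. By Lemma 1(a), it next plays $y^{t+1}$.
- Since $A$ is skew-symmetric, entering has value $-\lambda/8<0$ on each iteration so far. By Lemma 1(c), the updated gate leaves with probability one.
- The main branch thus contributes nothing to player 2's values on iteration $t$. By Lemma 2, $\mathcal T$ receives $\kappa Ay^t$ plus a constant vector, so it also next plays $y^{t+1}$.

By Lemma 4, every convex combination $\bar y$ of $y^1,\dots,y^{T+1}$ has $\bar y(*)\le1/5$. Hence
$$(U\bar y)(*)\ge\tfrac12\big(\tfrac45\lambda-\tfrac12\lambda\big)=\tfrac{3}{20}\lambda .$$
Column $*$ of $U$ is negative, so Lemma 3 gives $e_2\ge3\lambda/40-\lambda/40=\lambda/20$. Therefore
$$e\ge\frac\lambda{40}\ge\frac{1}{360000}\sqrt{\min(n,T)/T}.$$

For simultaneous updates, use the matrix game $A$ itself. By symmetry both players follow $y^t$. The value is zero, and $*$ earns at least $4\lambda/5$ against $\bar y$. Thus $e\ge2\lambda/5$. ∎

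**Lemma 1.** *The following hold for every predictive scheme, and so also for rule (1).*

*(a) Suppose two information sets have the same actions and receive value vectors $v^\tau$ and $\kappa v^\tau+c_\tau\mathbf 1$ for all $\tau\le t$, with a fixed $\kappa>0$. Then they play identically through iteration $t+1$.*

*(b) An information set plays uniformly while all its instantaneous regrets have been zero. If $r^t$ is its first nonzero instantaneous regret, then $\sigma^{t+1}\propto r^t_+$.*

*(c) Suppose two actions have equal values before iteration $t$, and the first is strictly better on iterations $t,\dots,t'$. At an information set with only these actions, the first has probability one on iterations $t+1,\dots,t'+1$.*

*Proof.* Part (a) follows by induction from positive homogeneity. In (b), $R^t=r^t$, so the vector in (2) is $(1+p_t)r^t_+$. In (c), the two instantaneous regrets are positive and negative, respectively, on iteration $t$. Afterwards they are zero and negative. Since $d_\tau^+>0$, the cumulative regrets stay positive and negative, respectively. ∎

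**Lemma 2.** *Run any predictive scheme with alternating updates on a relay game. Let $y^t$ be player 2's distribution on $B$ at the start of iteration $t\le T$. In player 2's update on that iteration, the relay branches contribute*
$$\kappa\,(F_ty^t)(b)+c_t$$
*to the counterfactual value of leaf $b$. Here $\kappa=\varepsilon/(36HT^2)$, and $c_t$ does not depend on $b$.*

*Proof.* Call an information set *untouched* if all its instantaneous regrets so far are zero. Call a bit *set* if it was untouched until some iteration, and $+1$ has been strictly better from then on. By Lemma 1, untouched bits have mean $0$ and set bits have mean $1$.

We prove the following invariant. At the start of iteration $t$, all bits of index below $t$ are set, and all bits and readers of index at least $t$ are untouched. It holds for $t=1$.

Write $\chi_\tau$ and $\psi_\tau$ for the common means of the two players' bits of index $\tau$, with $\psi_0=1$. Given $a$ and $b$, branches $2\tau-1$ and $2\tau$ together contribute $\kappa g_\tau$ to player 1's expected payoff, where
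$$g_\tau=\psi_{\tau-1}(1-\chi_\tau)\rho-\chi_\tau(\psi_{\tau-1}-\psi_\tau)f_\tau+\chi_\tau(\psi_{\tau-1}L_{2\tau-1}-\psi_\tau L_{2\tau}).$$

*Player 1's update.* For $\tau>t$ we have $\psi_{\tau-1}=\psi_\tau=0$. The reader and player 1's bits of index $\tau$ therefore stay untouched.

For $\tau\le t$ we have $\psi_{\tau-1}=1$ and $\psi_\tau\in\{0,1\}$. The coefficient of $\chi_\tau$ is
$$-\rho-(1-\psi_\tau)f_\tau+L_{2\tau-1}-\psi_\tau L_{2\tau}\ \ge\ -2H+3H>0 .$$
So these bits become or remain set.

Reader $t$ is evaluated with $\chi_t=0$. Its values are $\kappa y^t(a)$ for $a\in B$ and $-\kappa$ for $\bot$. They have uniform mean zero. By Lemma 1(b), its new strategy is exactly $y^t$.

*Player 2's update.* Now $\chi_\tau=1$ for $\tau\le t$ and $\chi_\tau=0$ otherwise. Readers of index above $t$ are uniform. The coefficient of $\psi_\tau$ in $g_\tau+g_{\tau+1}$ is
$$\chi_\tau(f_\tau-L_{2\tau})+\big[(1-\chi_{\tau+1})\rho+\chi_{\tau+1}(L_{2\tau+1}-f_{\tau+1})\big].$$
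The first term is averaged over reader $\tau$ and the bracket over reader $\tau+1$. The bracket is absent when $\tau=T$.

For $\tau\ge t$ the bracket averages to zero. The coefficient is therefore zero for $\tau>t$, and at most $H-L_{2t}<0$ for $\tau=t$. For $\tau<t$ it is at most $2H+L_{2\tau+1}-L_{2\tau}<0$. Player 2 minimizes, so its bits of index at most $t$ become or remain set, and the others stay untouched. This proves the invariant.

The leaves are evaluated with player 2's bits as they were before this update. For $\tau<t$, the term $g_\tau$ is a constant. For $\tau>t$, it is zero. Finally, $g_t=L_{2t-1}-f_t(a,b)$, and $a$ has distribution $y^t$. The mean of $-g_t$ is $(F_ty^t)(b)-L_{2t-1}$. ∎

**Lemma 3.** *Suppose that $Uy^*\le0$ for some distribution $y^*$ on $B$. In the relay game, every strategy of player 2 with leaf distribution $y$ satisfies $e_2\ge\frac12\max_c(Uy)(c)-\varepsilon$.*

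*Proof.* The relay changes any expected payoff by at most $\varepsilon/2$. Playing $y^*$ shows that $v^*\le\varepsilon/2$. Against $y$, player 1 can enter and obtain at least $\frac12\max_c(Uy)(c)-\varepsilon/2$. ∎

**Lemma 4.** *Let a learner follow (1) with an ordered scheme, receiving $Ay^t$ when it plays $y^t$. Then $y^t(*)\le1/(5\sqrt k)$ for all $t\le T+1$.*

*Proof.* Multiply $R^t$ by $\omega_t=(d_2^+\cdots d_t^+)^{-1}$, where $\omega_1=1$. The strategies are unchanged, and the recursion becomes
$$R^t=R^{t-1}_+-\theta_tR^{t-1}_-+\omega_tr^t,\qquad\theta_t\in[0,1].$$
In particular,
$$R^{t-1}+\omega_tr^t\ \le\ R^t\ \le\ R^{t-1}_++\omega_tr^t. \tag{3}$$

Actions in class $j$ have a common regret $R_j^t$. Let $P_j^t=(R_j^t)_+$. Use the inner product $\langle P,P'\rangle=\sum_jm_jP_jP'_j$ and its norm $\|\cdot\|$.

Write $q_j$ for the total probability of class $j$, and $z$ for the probability of $*$. By skew-symmetry,
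$$r_j=q_{j-1}-q_{j+1}-\lambda z,\qquad r_*=\lambda(1-z).$$
With $W_t=\sum_{\tau\le t}\omega_\tau$, it follows that, for $t\ge1$,
$$0<R_*^t\le\lambda W_t,\qquad\sum_jR_j^t\ge-3\lambda\sum_{\tau\le t}\omega_\tau z^\tau. \tag{4}$$
For $t\ge2$, the vector $q^t$ is proportional to $(m_jP_j^{t-1})_j$.

**Step 1: the cycle stays away from its center.** We claim that
$$\sum_jP_j^t\le\sqrt2\,\|P^t\|\qquad\text{for all }t. \tag{5}$$
If some $P_j^t$ is zero, this is Cauchy–Schwarz, because any two of the numbers $1/m_j$ sum to at most $2$.

Otherwise $P_j^t=R_j^t$ for all $j$. Put $\eta=\omega_t\lambda z^t$. By (3),
$$\sum_jP_j^t\le\sum_jP_j^{t-1}-3\eta,$$
so $P^{t-1}\ne0$. On the support of $P^{t-1}$ we have $P_j^t=P_j^{t-1}+\omega_tr_j^t$. Since $\sum_jq_j(q_{j-1}-q_{j+1})=0$,
$$\langle P^t,P^{t-1}\rangle=\|P^{t-1}\|^2-\eta\sum_jm_jP_j^{t-1}\ge\|P^{t-1}\|^2-2\eta\|P^{t-1}\|.$$
Hence $\|P^t\|\ge\|P^{t-1}\|-2\eta$. As $2\sqrt2<3$, inequality (5) follows by induction.

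**The main induction.** We prove for $0\le t\le T$ that
$$W_t\le600\sqrt T\,\|P^t\|,\qquad z^{t+1}\le\frac1{5\sqrt k}. \tag{6}$$
For $t=0$, use $z^1=1/(4k+1)\le1/(5\sqrt k)$. Now assume (6) for all indices below $t$, and consider the iterations $\tau\le t$. On each of them $\sum_jq_j^\tau\ge4/5$.

Call $\tau\ge2$ *concentrated* if some class $j$, the leader, satisfies $P_l^{\tau-1}\le P_j^{\tau-1}/12$ for both $l\ne j$. Call all other iterations, including the first, *spread*. Split $W_t=W^{\rm c}+W^{\rm s}$ accordingly.

**Step 2: spread iterations increase the norm.** On a spread iteration, some class has $R_j^{\tau-1}\ge0$ and $r_j^\tau\ge1/32$. There are three cases.

- If $\tau=1$, then $r_1^1=(k-\lambda)/(4k+1)\ge1/32$.
- Suppose exactly two classes, $j$ and $j+1$, have positive regret. Then $q_j>q_{j+1}/24$, so $q_j>4/125$. Thus $r_{j+1}=q_j-\lambda z\ge1/32$.
- Suppose all three have positive regret. Draw $J$ with probabilities $(1/5,2/5,2/5)$, which are proportional to $1/m_j$. Inequality (5) says that $\operatorname{Var}(q_J)\ge(\mathbb Eq_J)^2/4$. A variance is at most a quarter of the squared range, so $\max_jq_j-\min_jq_j\ge\mathbb Eq_J\ge4/25$. The three differences $q_{j-1}-q_{j+1}$ sum to zero, so one is at least $2/25$. Its class has $r_j\ge1/32$.

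Let $\Phi_\tau=k\|P^\tau\|^2+(R_*^\tau)^2$. This is the sum of the squared positive regrets over all actions. By convexity, each action satisfies
$$(R^\tau_+)^2\ge(R_+^{\tau-1})^2+2\omega_\tau R_+^{\tau-1}r^\tau .$$
If $R^{\tau-1}\ge0$ and $r^\tau\ge0$, we may add $(\omega_\tau r^\tau)^2$ to the right side. The cross terms sum to zero over all actions.

So $\Phi$ never decreases, and it gains at least $k\omega_\tau^2/32^2$ on each spread iteration. Cauchy–Schwarz and (4) give
$$W^{\rm s}\le32\sqrt{T\Phi_t/k}\le32\sqrt T\Big(\|P^t\|+\frac{\lambda W_t}{\sqrt k}\Big). \tag{7}$$

**Step 3: concentrated iterations carry limited weight.** Define
$$\Psi(R)=\max_j\,(3R_j+R_{j+1}).$$
For every $j$,
$$3r_j+r_{j+1}=q_j+2q_{j-1}-3q_{j+1}-4\lambda z\ge-3.$$
By (3), iteration $\tau$ decreases $\Psi$ by at most $3\omega_\tau$.

Now let $\tau$ be concentrated with leader $j$, and write $M=P_j^{\tau-1}$. By (4) and the induction hypothesis,
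$$\sum_lR_l^{\tau-1}\ge-\frac{3\lambda}{5\sqrt k}\,W_{\tau-1}\ge-\frac3{25}\|P^{\tau-1}\|\ge-\frac6{25}M .$$
Thus $R_{j+1}^{\tau-1}\ge-(1+\frac1{12}+\frac6{25})M\ge-\frac32M$. The $j$th term of $\Psi(R^{\tau-1})$ is then at least $\frac32M$, while the other two are at most $\frac54M$. So the maximum is attained at $j$.

Concentration also gives $q_{j+1}\le q_j/6$ and $q_{j-1}+q_{j+1}\le q_j/4$. Hence $q_j\ge16/25$, and
$$3r_j+r_{j+1}\ge q_j/2-\lambda\ge1/4 .$$
By (3), this iteration increases $\Psi$ by at least $\omega_\tau/4$.

Summing over the iterations yields $W^{\rm c}/4-3W^{\rm s}\le\Psi(R^t)\le4\|P^t\|$. Therefore
$$W_t\le13W^{\rm s}+16\|P^t\|. \tag{8}$$

**Step 4: closing the induction.** From (7), (8) and $\lambda\sqrt{T/k}=1/3000$,
$$W_t\le432\sqrt T\,\|P^t\|+\frac{416}{3000}W_t .$$
This implies the first part of (6). Since $\sum_jm_jP_j\ge\|P\|$,
$$z^{t+1}\le\frac{R_*^t}{k\sum_jm_jP_j^t}\le\frac{\lambda W_t}{k\|P^t\|}\le\frac1{5\sqrt k}.\qquad\blacksquare$$

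## C Proof of Theorem 2

*Proof.* Put
$$\delta=\varepsilon=\frac1{384\sqrt T},\qquad\varphi=\frac1{24\sqrt T},\qquad K=\frac{4D}{\delta}.$$

**The subgames.** For each sign sequence $\xi\in\{\pm1\}^{T+1}$, define a relay game $G_\xi$. The root of $\mathcal T$ has three actions $o$, with labels $s(o)=+1,-1,\xi_1$. Each leads to an information set with actions $b\in\{\pm1\}$. Take $C=\{\pm1\}$ and
$$U(c,(o,b))=\frac{s(o)(c-b)-\varphi}{4},\qquad F_t\big((o,b),(o',b')\big)=K^t\xi_{t+1}s(o)+s(o')\,b .$$
There are six leaves, so $G_\xi\in\mathcal G(3,7)$. It has $O(T)$ information sets.

Fix a scheme as in the theorem. Let $\bar s^t$ be the mean label at the root on iteration $t$. We claim that the picker and the three lower information sets of $\mathcal T$ always play the same strategy, whose mean we call $\bar b^t$.

Suppose this holds through iteration $t$. Entering then has value $-\varphi/8$ on every iteration so far, so the updated gate leaves. Up to fixed positive scales and additive constants, the picker receives $\bar s^tc$. By Lemma 2, each lower information set receives $\bar s^tb$. Lemma 1(a) completes the induction. In the same sense, the root receives $K^t\xi_{t+1}s(o)$.

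**The root follows the signs.** By Lemma 1(a) we may drop the scale. On iteration $t$, call the label $\xi_{t+1}$ *right* and the other label *wrong*. Actions with equal labels have equal regrets. If the wrong label has probability $\mu_t$, then
$$r^t(\text{right})=2K^t\mu_t,\qquad r^t(\text{wrong})=-2K^t(1-\mu_t).$$
Since $K\ge2D$, every regret satisfies $|R^t|\le4K^t$. The discounted old regret on iteration $t$ therefore has absolute value at most $4DK^{t-1}=\delta K^t$.

We prove by induction that
$$R^t(\text{right})>0,\qquad R^t(\text{wrong})_+\le2\delta R^t(\text{right}). \tag{9}$$
In (2), the score of a right action is at least $R^t(\text{right})$, and that of a wrong action is at most $R^t(\text{wrong})_+$. So (9) implies that the label $-\xi_{t+1}$ has probability at most $4\delta$ on iteration $t+1$.

If $\mu_t\ge1/3$, which includes $t=1$, then $R^t(\text{right})\ge K^t/2$ and $R^t(\text{wrong})\le\delta K^t$. This gives (9).

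If $\mu_t<1/3$, the induction hypothesis forces $\xi_{t+1}=\xi_t$. The right regret was then positive and stays positive. The wrong regret is at most $(\delta-4/3)K^t<0$. This again gives (9).

Consequently $\bar s^1=\xi_1/3$, and $|\bar s^t-\xi_t|\le8\delta$ for $2\le t\le T+1$.

**Averaging over the signs.** For averaging weights $w$, define
$$g(\xi)=\Big|\sum_tw_t\bar s^t\Big|-\sum_tw_t\bar s^t\bar b^t\ \in[-1,2].$$
The averaged leaf distribution $\bar y$ satisfies $\max_c(U\bar y)(c)=(g(\xi)-\varphi)/4$.

Keep the scheme and $w$ fixed, and draw $\xi$ uniformly. The mean $\bar b^t$ depends only on $\xi_1,\dots,\xi_{t-1}$, so $\mathbb E[\bar s^t\bar b^t]\le8\delta$. The Khintchine inequality states that $\mathbb E|\sum_tc_t\xi_t|\ge\|c\|_2/\sqrt2$ (Szarek, 1976). It gives
$$\mathbb Eg\ \ge\ \frac1{3\sqrt{2(T+1)}}-16\delta\ \ge\ \frac1{8\sqrt T}. \tag{10}$$

**Polynomially many sign sequences suffice.** We use two published results.

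- A class of sets with $N$ real parameters, in which membership is decided by $N'$ arithmetic operations and comparisons, has VC dimension $O(NN')$ (Goldberg & Jerrum, 1995).
- For a class of $[0,1]$-valued functions of pseudo-dimension $d$, a sample of size $O(d/\zeta^2)$ estimates all means within $\zeta$ with positive probability (Li et al., 2001).

The functions $g$ have $O(T)$ real parameters, namely the scheme and $w$. Simulating the root and one lower information set computes $g(\xi)$ in $O(T)$ operations. The class thus has pseudo-dimension $O(T^2)$.

Apply the second result to $(g+1)/3$ with $\zeta=1/(72\sqrt T)$. By (10), there is one list of $O(T^3)$ sign sequences on which the mean of $g$ is at least $1/(12\sqrt T)$, simultaneously for all permitted schemes and all $w$.

**The final game.** Chance draws an entry $\xi$ of this list uniformly and announces it, and then $G_\xi$ is played. The game belongs to $\mathcal G(3,7)$ and has $O(T^4)$ information sets.

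By Lemma 1(a), the iterates in each subgame are those of a separate run with the same scheme. The exploitability $e_2$ is the mean of its values in the subgames. In each subgame, a uniform label and an independent uniform $b$ give $Uy^*=-\varphi/4$. Lemma 3 therefore yields
$$e_2\ge\frac18\Big(\frac1{12\sqrt T}-\varphi\Big)-\varepsilon=\frac1{384\sqrt T}.$$
Hence $e\ge1/(768\sqrt T)$. ∎

## D Proof of Proposition 1

*Proof.* In an $\ell$-move game, the probability $\pi_c(I)$ that chance and the opponent lead to $I$ depends only on chance. Thus $|r^t(I,a)|\le2\pi_c(I)$. The usual regret-matching estimate gives $R^T(I,a)\le2\pi_c(I)\sqrt{nT}$.

We use the regret decomposition (Zinkevich et al., 2007),
$$u_i(\sigma_i',\sigma_{-i})-u_i(\sigma)=\sum_I\pi_i^{\sigma'}(I)\sum_a\sigma_i'(I,a)\,r(I,a), \tag{11}$$
where $r$ is evaluated at $\sigma$. The sum $\sum_I\pi_i^{\sigma'}(I)\pi_c(I)$ is an expected number of decisions, so it is at most $\ell$. Each player's total regret is therefore at most $2\ell\sqrt{nT}$.

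Following Burch et al. (2019), we check that player 1's update does not lower its payoff. At each information set, $R_+\cdot r=0$, and monotonicity gives $(R+r)_+\cdot r\ge R_+\cdot r=0$. If $(R+r)_+=0$, then $\|R_+\|_2^2=R_+\cdot(R+r)\le0$, so the strategy stays uniform. In both cases $\sigma^{t+1}(I)\cdot r^t(I)\ge0$. By (11), $u_1(\sigma_1^{t+1},\sigma_2^t)\ge u_1(\sigma_1^t,\sigma_2^t)$.

Adding the two regret bounds shows that the averages of $\sigma_1^2,\dots,\sigma_1^{T+1}$ and $\sigma_2^1,\dots,\sigma_2^T$ have exploitability at most $2\ell\sqrt{n/T}$. Replacing $\sigma_1^{T+1}$ by $\sigma_1^1$ adds at most $1/T$. ∎

## E Related Work

The closest earlier lower bounds concern particular update rules. Bailey & Piliouras (2019) prove $\Theta(\sqrt T)$ self-play regret for fixed-step gradient descent in $2\times2$ games. Lee et al. (2021) study the divergence of CFR iterates in rock-paper-scissors. Farina et al. (2023) report $T^{-1/2}$ behavior of regret matching+ and its predictive version on a small matrix game. Hait et al. (2025) prove $\Omega(\sqrt T)$ alternating regret for predictive regret matching+ against an adversary. We know of no earlier self-play bound of order $1/\sqrt T$ that holds on one game for all weightings at once.

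On the positive side, Zhang et al. (2025), Sullins & Kash (2026) and Nguyen et al. (2026) obtain $O(1/T)$ rates for modified predictive rules. Their constants may depend on the game, so there is no conflict with our bounds. Their increasing-regret rule is also not of the form (2). Li & Huang (2026) investigate why alternation helps in practice. Lemma 2 shows that, in large games, alternating updates can reproduce simultaneous dynamics exactly.

Several ingredients of our proofs are borrowed. Step 1 of Lemma 4 refines the familiar outward spiral of simultaneous dynamics. Comparing a linear signal with a square-root norm is the calculation behind the perceptron bound (Novikoff, 1962), used here in the opposite direction. Brown & Sandholm (2019) observed that large accumulated regrets delay the learning of small payoff differences. The relay's overlapping signals follow the electronic mail game (Rubinstein, 1989). The random signs in Appendix C are the classical device for regret lower bounds (Cesa-Bianchi & Lugosi, 2006).
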